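# Jointly Private Pure Equilibria for Service Chain Composition: A Markov Approximation Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Markov approximation schemes of Bian *et al.* for service chain composition are called privacy-preserving because users keep their data local. We ask whether the selected chains are private as well. Consider $N$ users with rates at most one, chains of at most $F$ virtual machines (VMs), and at most $K$ strategies each. We show that the stationary distribution of these schemes is $(\varepsilon,\delta)$-jointly differentially private at an inverse temperature of order $\varepsilon^2/(F\log(N/\delta))$. We then add secret background loads and obtain $\varepsilon$-joint privacy for all nondecreasing 1-Lipschitz delay functions. With high probability, the realized output is a *pure* equilibrium up to a rate-weighted regret of
$$O\big(F(F+\log NK)(1/\varepsilon+\log N)\big),$$
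whatever the number of VMs. Earlier private algorithms for general congestion games had regret polynomial in $N$. For two servers, unit rates and large $N$, a lower bound matches ours when $\varepsilon\le 1/\log N$. Polynomially many iterations reach these guarantees up to an arbitrarily small $\delta$. Throughout, $\varepsilon\le1$, and a trusted operator releases only the final chains.

**Index Terms**—NFV, service chain composition, congestion game, pure Nash equilibrium, joint differential privacy, Markov approximation.

## I. Introduction

In a network function virtualization (NFV) system, each user sends its traffic through a chain of virtual network functions (VNFs) and competes with other users for their instances. Bian *et al.* [1] model this competition as a weighted potential game with user and VM failures. Their schemes, MA-SCCA and MH-SCCA, sample the Gibbs distribution of the potential by Markov approximation [2]. One motivation is that users may not want to disclose their rates, locations and requested services. However, [1] does not quantify what the outcome discloses.

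A small example shows the difficulty. Suppose that $N$ unit-rate users, with $N$ even, share two firewall instances.

- If they toss independent fair coins, no user learns anything from its own choice. But the loads differ by about $\sqrt N$, so half of the users would gain that much by moving.
- If the loads are exactly balanced, nobody wants to move. But now any $N-1$ users can deduce the instance of the last one, and possibly its location.

A mixed equilibrium therefore does not settle the matter. An accurate pure equilibrium calls for coordinated choices, and coordination can leak. This leads to our question: *can the Gibbs distribution coordinate users tightly enough to give a pure equilibrium, and still hide each user from all the others?*

We prove that it can. All results concern the final chains released by a trusted operator. Regret is weighted by the user's rate, so it is the ordinary regret for unit-rate users.

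**Load Fluctuations:** With linear delays and inverse temperature $b$ below a constant multiple of $1/(F\log N)$, the Gibbs load vector has covariance at most $(2/b)I$. This holds for all latencies and any number of VMs.

**Privacy of the Existing Schemes:** In that range, the stationary distribution of MA-SCCA and MH-SCCA has the Rényi privacy of a Gaussian mechanism, with a sharp leading constant.

**Scheme Design and Performance Analysis:** We propose P-SCCA (Private Service Chain Composition Algorithm) for nondecreasing 1-Lipschitz delays. With exact sampling, it is $\varepsilon$-jointly private and has the regret stated in the abstract. With polynomially many iterations, it is $(\varepsilon,\delta)$-jointly private.

**Lower Bound:** On a two-server network with $N\ge C(F/\varepsilon)^3$ unit-rate users, every $\varepsilon$-jointly private scheme has regret $\Omega(F(F+\log N)/\varepsilon)$.

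Section II reviews earlier work, and Section III sets up the model. Section IV develops the schemes, Section V gives the lower bound, and Section VI concludes. Proofs are in the appendices.

## II. Related Works

Table I compares the regret of realized outputs.

**TABLE I.** Unit rates, constant $F$, $K\le N^{O(1)}$, and VM set $\mathcal V$. One user changes a delay by at most one.

| Scheme | Delays | Joint privacy | Pure-equilibrium regret |
|---|---|---|---|
| Rogers–Roth [4] | nondecreasing, Lipschitz | $(\varepsilon,\delta)$ | polynomial in $N$ and $\lvert\mathcal V\rvert$ |
| Cummings *et al.* [5] | Lipschitz | $(\varepsilon,\delta)$ | $\tilde O(\sqrt{N/\varepsilon}+\lvert\mathcal V\rvert/\varepsilon)$ |
| MA-SCCA (Theorem 2) | linear | $(\varepsilon,\delta)$ | $O(\varepsilon^{-2}\log N\log(N/\delta))$ |
| P-SCCA (Theorem 3) | nondecreasing, Lipschitz | $\varepsilon$ | $O(\varepsilon^{-1}\log N+\log^2N)$ |
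| Any scheme (Theorem 5, large $N$) | linear | $\varepsilon$ | $\Omega(\varepsilon^{-1}\log N)$ |

### A. Private Equilibrium Computation

Kearns *et al.* [3] introduced joint differential privacy and computed correlated equilibria under it. Rogers and Roth [4] obtained pure equilibria of congestion games by running best responses against noisy counters.

Cummings *et al.* [5] treat the wider class of aggregative games, in time exponential in the dimension of the aggregate. They find a mixed equilibrium and round it independently, which costs $\sqrt N$. A separate method of theirs avoids this cost for a one-dimensional aggregate. Dong *et al.* [6] study privacy for nonatomic routing, where no rounding is needed. We know of no earlier polylogarithmic guarantee for pure equilibria with arbitrarily many resources.

### B. Private Sampling

The Gibbs distribution is an exponential mechanism [7]. One user can change the potential by order $NF$, so the standard analysis needs $b=O(\varepsilon/(NF))$. The resulting regret bound exceeds the entire congestion cost.

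Gopi *et al.* [8] obtain Gaussian privacy for strongly log-concave densities on continuous domains. Theorem 2 is a discrete counterpart. Our background loads are a form of objective perturbation [9], and our lower bound uses the packing method [10].

### C. Gibbs Distributions

Kleer [11] studies Gibbs sampling in congestion games. Mikulincer and Sohn [12] control the covariance of Ising models with one negative spectral outlier.

The closest result to Theorem 1 is by Guo, Spielman and Zhang [13]. For vectors $v_i$ in the unit ball, they prove $\mathrm{Cov}(\sum_i\sigma_iv_i)\preceq I$ under the weights $\prod_{i<j}(1-\sigma_i\sigma_j\langle v_i,v_j\rangle)$ and any external field. These weights agree with a quadratic potential only to first order, and the higher-order terms can distort a user's cost by an amount linear in $N$. We need the quadratic potential itself.

Our proof uses duplicated variables, as in classical correlation inequalities [14], and a decomposition modeled on the perceptron mistake bound [15].

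## III. Problem Formulation

### A. System Model

There are $N\ge3$ users and a set $\mathcal V$ of VMs. The private *type* of user $i$ consists of

- a rate $\lambda_i\in(0,1]$;
- a set $\mathcal W_i$ of at most $K$ strategies, each using at most $F$ distinct VMs;
- a latency $l_i(s)\in\mathbb R$ for each $s\in\mathcal W_i$.

A profile $\mathbf w$ induces the load vector $y(\mathbf w)=\sum_i\lambda_i\mathbf 1_{\mathbf w_i}$. Each VM has a public, nondecreasing, 1-Lipschitz delay $d_v:\mathbb R\to\mathbb R$. The cost of user $i$ is
$$c_i(\mathbf w)=l_i(\mathbf w_i)+\sum_{v\in\mathbf w_i}d_v(y_v(\mathbf w)).$$

The game of [1] is the case $d_v(x)=x$, with rates measured in units of the largest allowed rate. In the notation of [1], set $l_i=\alpha c_i^{(\mathrm L)}/\gamma_{(\mathrm{user})}$. The expected cost under failures is then a strategy-independent constant plus $\gamma_{(\mathrm{user})}^2\gamma_{(\mathrm{VM})}^{F_i}c_i$. With $M$ servers we have $K\le M^F$.

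The stationary distribution of MA-SCCA and MH-SCCA with parameter $\beta$ is
$$\mu^*(\mathbf w)\propto\exp\Big(-b\sum_i\lambda_il_i(\mathbf w_i)-\frac b2\|y(\mathbf w)\|^2\Big),\qquad b=2\beta\gamma_{(\mathrm{user})}^2. \tag{1}$$

### B. Accuracy and Privacy

A profile is an *$\eta$-pure equilibrium* if, for every $i$,
$$\lambda_i\Big[c_i(\mathbf w)-\min_{s\in\mathcal W_i}c_i(s,\mathbf w_{-i})\Big]\le\eta .$$

Fix a user $i$ and two type profiles that differ only at $i$. Let $P$ and $P'$ be the resulting laws of $\mathbf w_{-i}$. A scheme is *$(\varepsilon,\delta)$-jointly differentially private* (JDP) [3] if $P(E)\le e^\varepsilon P'(E)+\delta$ for all such pairs and all events $E$. We write $\varepsilon$-JDP when $\delta=0$. We also use the Rényi divergence $D_q(P\|P')=\frac1{q-1}\log\sum P^qP'^{\,1-q}$.

The operator simulates the iterations and tells each user only its final chain. An observer who sees intermediate states or exact loads is outside this guarantee.

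## IV. Scheme Design

### A. Load Fluctuations

Define
$$\Lambda=\min\{2N,(|\mathcal V|+1)^{2F}\},\qquad \kappa(b)=5\sqrt\Lambda\,e^{-1/(26bF)}.$$

**Theorem 1.** *Take any subset of the users, positive weights $\nu_j$ on $\mathcal W_j$, and $t\in\mathbb R^{\mathcal V}$. Let $\mathbf w$ have law proportional to $\prod_j\nu_j(\mathbf w_j)\exp(-\frac b2\|y(\mathbf w)+t\|^2)$. If $\kappa(b)\le1$, then for every vector $m$ and all functions $g_j$,*
$$\mathrm{Var}\Big(\sqrt b\,m\cdot y+\sum_jg_j(\mathbf w_j)\Big)\le(1+\kappa(b))\Big(\|m\|^2+2\sum_j\mathrm{Var}\,g_j(\mathbf w_j)\Big).$$

Appendix A contains the proof. Taking $g_j=0$ gives $\mathrm{Cov}(y)\preceq(2/b)I$, whereas independent choices can produce variances of order $N$.

### B. Privacy of MA-SCCA and MH-SCCA

Given its own chain, a user affects the others only by tilting their load vector. Theorem 1 limits the effect of that tilt.

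**Theorem 2.** *Consider a sample from (1) in the game of [1].*

*(i) If $\kappa(b)\le1$, then $D_q(P\|P')\le q(1+\kappa(b))\,bF$ for all $q>1$. No bound smaller than $q\,bF$ holds for all instances.*

*(ii) For $\varepsilon\le1$ and $\delta\in(0,1)$, the sample is $(\varepsilon,\delta)$-JDP whenever*
$$b\le\frac{\varepsilon^2}{13F\log(25\Lambda/\delta)}.$$

*(iii) With probability at least $1-\zeta$, the sample is a $b^{-1}\log(NK/\zeta)$-pure equilibrium.*

See Appendix B. For a fixed network, $\Lambda$ is bounded, so the admissible $b$ does not shrink as users are added.

### C. Design of P-SCCA

Two issues remain. Theorem 2 pays $1/\varepsilon^2$ and needs $\delta>0$, and it covers only linear delays. We address the first with background loads and the second with smoothing.

**Temperature:** For $\varepsilon\le1$, choose $b$ by
$$1/b=F\max\{8/\varepsilon,\ 78\log(10N)\}. \tag{2}$$

**Smoothing:** Put
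$$\tilde d_v(x)=d_v(x)+\frac{x-d_v(x)+d_v(0)}N .$$
This function has slopes in $[1/N,1]$ and is within one of $d_v$ on $[0,N]$. The map $x\mapsto x-\tilde d_v(x)/2$ is an increasing bijection of $\mathbb R$. We may therefore define $W_v$, up to a constant, and then $V_v$ by
$$W_v'\big(x-\tilde d_v(x)/2\big)=b\,\tilde d_v(x),\qquad V_v(x)=-\log\int e^{-W_v(u)-b(x-u)^2}\,du .$$
For $d_v(x)=x$ this gives $V_v(x)=bx^2/2$ plus a constant. In the game of [1], P-SCCA is thus MA-SCCA with background loads.

> **Algorithm 1: P-SCCA**
>
> 1. Draw secret independent loads $z_v$, $v\in\mathcal V$, with density proportional to $e^{-\varepsilon|z_v|/(4F)}$.
> 2. Sample $\mathbf w$ from
> $$\mu_z(\mathbf w)\propto\exp\Big(-b\sum_i\lambda_il_i(\mathbf w_i)-\sum_vV_v\big(y_v(\mathbf w)+z_v\big)\Big).$$
> 3. Send $\mathbf w_i$ to user $i$.

### D. Performance Analysis

**Theorem 3.** *For nondecreasing 1-Lipschitz delays and $\varepsilon\le1$, Algorithm 1 is $\varepsilon$-JDP. With probability at least $1-\zeta$, its output is an $\eta$-pure equilibrium with*
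$$\eta=F\max\{8/\varepsilon,\ 78\log(10N)\}\,\big(4F+3\log(2NK/\zeta)\big).$$

The background loads are fictitious, and regret is measured in the true game.

To implement step 2, start each user at a minimizer of $l_i(s)+\sum_{v\in s}d_v(0)$. In each iteration, pick a uniformly random user and resample its strategy from its conditional law under $\mu_z$, as MA-SCCA does.

**Theorem 4.** *Under the assumptions of Theorem 3, after*
$$T\ge2N^3\big[N(N+F+\log K+\|z\|_\infty)+\log(1/\delta)\big]$$
*iterations, the state is within total variation distance $\delta$ of $\mu_z$. The output is then $(\varepsilon,(1+e^\varepsilon)\delta)$-JDP, and the regret bound holds with probability at least $1-\zeta-\delta$.*

Appendices C–E prove both theorems.

**Remarks:** Theorem 4 serves only to make the scheme efficient, and we have not optimized it. We have $\mathbb E\|z\|_\infty=O(F\varepsilon^{-1}\log(2|\mathcal V|))$. An iteration evaluates at most $K$ weights, and we treat the one-dimensional integrals $V_v$ as available exactly. For service chains, the weights factor over consecutive hops, so dynamic programming takes $O(FM^2)$ operations.

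## V. Lower Bound

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. For $F\ge2$, $\varepsilon\le1$ and $N\ge C(F/\varepsilon)^3$, there is a two-server network of the kind in [1] on which the following holds. If an $\varepsilon$-JDP scheme returns an $\eta$-pure equilibrium with probability at least $1/2$ for every profile of $N$ unit-rate users with chains of length at most $F$, then*
$$\eta\ge cF(F+\log N)/\varepsilon .$$

The proof is in Appendix F. With two servers, $K\le2^F$, and Theorem 3 gives $O(F(F+\log N)(1/\varepsilon+\log N))$. Under the assumptions of Theorem 5, the optimal regret is therefore $\Theta(F(F+\log N)/\varepsilon)$ for $\varepsilon\le1/\log N$. For larger $\varepsilon$, the bounds differ by at most a factor $O(\log N)$.

## VI. Conclusion

We showed that the Gibbs distribution behind MA-SCCA and MH-SCCA is jointly private at temperatures where its samples are already accurate pure equilibria. Smoothing and background loads extend this to nondecreasing Lipschitz delays. The resulting regret is optimal for two servers, unit rates, large $N$ and $\varepsilon\le1/\log N$. We leave open the logarithmic gap at constant $\varepsilon$, unweighted regret for very light users, and the removal of the trusted operator.

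## Appendices

We use two classical results.

- *Prékopa* [16]: marginals of a log-concave function are log-concave.
- *Brascamp–Lieb* [17]: if $u$ has density proportional to $e^{-U}$ and $\nabla^2U(u)\succeq H(u)\succ0$, then $\mathrm{Var}\,f\le\mathbb E[\nabla f^{\mathsf T}H^{-1}\nabla f]$. By mollification, this also holds when $\nabla U$ is only Lipschitz.

### A. Proof of Theorem 1

Write $\theta=bF$, $\kappa=\kappa(b)$, and $r=\kappa^2/25\le1/25$. Since $\pi^2/128>1/13$,
$$\Lambda e^{-\pi^2/(128\theta)}\le r. \tag{3}$$

**Step 1: Reduction to signs.** Let $f$ be the function in the theorem, and let $\mathbf w,\mathbf w'$ be independent samples. Put
$$a_j=\sqrt{b/2}\,\lambda_j(\mathbf 1_{\mathbf w_j}-\mathbf 1_{\mathbf w'_j}),\qquad \Delta_j=g_j(\mathbf w_j)-g_j(\mathbf w'_j).$$
For a sign vector $\sigma$, exchange $\mathbf w_j$ and $\mathbf w_j'$ wherever $\sigma_j=-1$. These exchanges preserve $y+y'$ and the product of the weights $\nu_j$. Moreover,
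$$\tfrac b2\|y+t\|^2+\tfrac b2\|y'+t\|^2=\tfrac b4\|y+y'+2t\|^2+\tfrac b4\|y-y'\|^2 .$$

Condition on the orbit of $(\mathbf w,\mathbf w')$ under exchanges, and fix a representative. The pair is then generated by $\sigma$ with law proportional to $e^{-\|U\|^2/2}$, where $U=\sum_j\sigma_ja_j$. The difference $f(\mathbf w)-f(\mathbf w')$ becomes
$$X=\sqrt2\,m\cdot U+\sum_j\sigma_j\Delta_j .$$
We have $\mathrm{Var}f=\frac12\mathbb EX^2$ and $\mathbb E\Delta_j^2=2\,\mathrm{Var}\,g_j$. It therefore suffices to prove, on every orbit,
$$\mathbb E_\sigma X^2\le2(1+\kappa)(\|m\|^2+\|\Delta\|^2). \tag{4}$$

There is a set $\mathcal A$ of at most $\Lambda$ vectors, each of squared norm at most $\theta$, whose convex hull contains every $\pm a_j$. One can take the smaller of $\{\pm a_j\}$ and $\{\sqrt{b/2}(\mathbf 1_A-\mathbf 1_B):|A|,|B|\le F\}$.

**Step 2: A Gaussian integral.** Let $\xi$ be a standard Gaussian vector with density $\varphi$. Define
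$$\chi(x)=\max\{|\cos x|,2^{-1/2}\},\qquad \psi(x)=\cos x\cdot\mathbb I_{|x|\le\pi/2},$$
$$G=\mathbb E\prod_j\psi(a_j\cdot\xi)>0,\qquad Q=\{\xi:a\cdot\xi\le\pi/8\text{ for all }a\in\mathcal A\}.$$
On $Q$ we have $|a_j\cdot\xi|\le\pi/8$ for all $j$. We claim that
$$\int_{Q^c}\varphi(\xi)\prod_j\chi(a_j\cdot\xi)\,d\xi\le\frac r{1-r}\,G. \tag{5}$$

Build a tree of closed convex sets, with the whole space as its root. For a node $C$, let $\xi_C$ be its point of least norm. Its children are the nonempty sets
$$C\cap\{\xi:a\cdot(\xi-\xi_C)\ge\pi/8\},\qquad a\in\mathcal A .$$
By convexity, every $\xi\in C$ satisfies
$$\|\xi\|^2\ge\|\xi_C\|^2+\|\xi-\xi_C\|^2. \tag{6}$$
Points of a child are at distance at least $\pi/(8\sqrt\theta)$ from $\xi_C$. Hence a node of depth $k$ has $\|\xi_C\|^2\ge k\pi^2/(64\theta)$.

A point of $C$ lies either in the piece $R_C=C\cap(\xi_C+Q)$ or in a child. It cannot descend forever, because its norm is finite. The root piece is $Q$, so the pieces of depth at least one cover $Q^c$.

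On $R_C$, each $a_j\cdot\xi$ lies in a closed interval $I_j$ of length $\pi/4$. Let $\tau_j$ be a point of $I_j$ nearest to $\pi\mathbb Z$. For $x\in I_j$,
$$|x-\tau_j|\le\min\{\mathrm{dist}(x,\pi\mathbb Z),\pi/4\}.$$
The bound $\pi/4$ is immediate. If $x$ is within $\pi/4$ of a multiple of $\pi$, then $\tau_j$ is the projection of that multiple onto $I_j$, which gives the other bound. The cosine of the right-hand side is $\chi(x)$, so $\chi(x)\le\psi(x-\tau_j)$ on $I_j$. Together with (6), this yields
$$\int_{R_C}\varphi\prod_j\chi(a_j\cdot\xi)\,d\xi\le e^{-\|\xi_C\|^2/2}\int\varphi(\xi-\xi_C)\prod_j\psi(a_j\cdot\xi-\tau_j)\,d\xi .$$

As a function of $(\xi_C,\tau)$, the last integral is even, and it is log-concave by Prékopa's theorem. It is therefore at most its value $G$ at the origin. There are at most $\Lambda^k$ nodes of depth $k$, so (3) bounds their total contribution by $r^kG$. Summing over $k\ge1$ proves (5).

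The three products $\prod\chi$, $\prod\psi$ and $\prod\cos$ coincide on $Q$. Elsewhere, $\prod\psi$ is either $0$ or $\prod\cos$, so $\prod\cos-\prod\psi\ge-\prod\chi$. Thus (5) gives
$$\mathbb E\prod_j\chi(a_j\cdot\xi)\le\frac G{1-r},\qquad \mathbb E\prod_j\cos(a_j\cdot\xi)\ge\frac{1-2r}{1-r}\,G. \tag{7}$$

**Step 3: The second moment.** By homogeneity, assume $\|m\|^2+\|\Delta\|^2=1$. Complete the square and use $e^{-\|x\|^2/2}=\mathbb Ee^{\mathrm ix\cdot\xi}$ to obtain
$$\mathbb E_\sigma e^{hX}=e^{h^2\|m\|^2}\;\frac{\mathbb E\big[e^{-\mathrm i\sqrt2hm\cdot\xi}\prod_j\cosh(h\Delta_j+\mathrm i\,a_j\cdot\xi)\big]}{\mathbb E\prod_j\cos(a_j\cdot\xi)} .$$
For real $p$ and $x$,
$$|\cosh(p+\mathrm ix)|^2=\cos^2x+\sinh^2p\le\chi(x)^2e^{2\sinh^2p}.$$
Also, $\sinh^2p\le p^2+p^4/2$ for $|p|\le1$.

Take $h=r^{1/4}$, so that $h^2=\kappa/5\le1/5$. Since $X$ is symmetric, (7) implies
$$1+\frac{h^2}2\mathbb E_\sigma X^2\le\mathbb E_\sigma e^{hX}\le\frac{e^{h^2+h^4/2}}{1-2h^4}\le1+h^2+5h^4 .$$
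This is (4). ∎

### B. Proof of Theorem 2

**(i)** Let $S=\sqrt b\sum_{j\ne i}\lambda_j\mathbf 1_{\mathbf w_j}$. Given $\mathbf w_i=s$, the other users have law
$$P_x(\mathbf w_{-i})=\exp\Big(-b\sum_{j\ne i}\lambda_jl_j(\mathbf w_j)-\tfrac12\|S\|^2-x\cdot S-A(x)\Big),\qquad x=\sqrt b\,\lambda_i\mathbf 1_s,$$
where $A$ normalizes. Theorem 1 gives $\nabla^2A=\mathrm{Cov}(S)\preceq(1+\kappa(b))I$ at every real vector $x$. Hence
$$D_q(P_x\|P_{x'})=\frac{A(qx+(1-q)x')-qA(x)+(q-1)A(x')}{q-1}\le\frac q2(1+\kappa(b))\|x-x'\|^2 .$$
For any two types and strategies, $x$ and $x'$ are nonnegative with squared norms at most $bF$. So $\|x-x'\|^2\le2bF$.

Both $P$ and $P'$ are mixtures of the laws $P_x$. Couple the two mixing distributions independently. Joint convexity of $(P,P')\mapsto\sum P^qP'^{\,1-q}$ then gives the upper bound.

For sharpness, let two servers each host $F$ VNF types. For each VNF type, add $n$ users of rate $n^{-1/4}$ that request only that VNF and have zero latency. User $i$ has rate one and requests all $F$ types. Let the cross-server latencies, and its ingress latency to one server, tend to infinity. Its ingress router then decides which server it uses.

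For each VNF type, let $Y$ be the load difference between the two instances that is due to the small users. Its law is that of $n^{-1/4}$ times a sum of $n$ fair signs, reweighted by $e^{-b(Y\pm1)^2/4}$. The mesh tends to zero and the unweighted variance tends to infinity. By the local limit theorem, $Y$ converges to $\mathcal N(\mp1,2/b)$, independently over the $F$ types.

The two limiting laws have divergence $q\,bF$. Data processing and weak lower semicontinuity of $D_q$ [18] prove sharpness.

**(ii)** The assumption implies $\kappa(b)\le1$, so $D_q\le q\rho$ with $\rho=2bF$. By [19, Prop. 1.3], such a bound for all $q>1$ implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-privacy. The two terms are at most $0.05\varepsilon$ and $0.8\varepsilon$.

**(iii)** Given $\mathbf w_{-i}$, user $i$ picks $s$ with probability proportional to $e^{-b\lambda_ic_i(s,\mathbf w_{-i})}$. A strategy with weighted regret above $\eta$ thus has probability at most $e^{-b\eta}$. Sum over users and strategies. ∎

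### C. Properties of the Smoothed Potential

**Lemma 1.** *Let $b$ be as in (2).*

*(a) $0\le V_v''\le2b$ and $|V_v'-b\tilde d_v|\le\sqrt{2b}$.*

*For any subset of the users and any positive product weight $\nu$, put $p(z)=\sum_{\mathbf w}\nu(\mathbf w)\exp(-\sum_vV_v(y_v+z_v))$.*

*(b) $-2bI\preceq\nabla^2\log p\preceq2bI$.*

*(c) For every $z$, the law proportional to the summands of $p(z)$ satisfies $\mathrm{Var}\sum_jg_j(\mathbf w_j)\le3\sum_j\mathrm{Var}\,g_j(\mathbf w_j)$.*

*Proof.* Write $\kappa=\kappa(2b)$. By (2),
$$\kappa\le5\sqrt{2N}\,(10N)^{-3/2}\le1/(4N).$$
The slopes of $W_v'$ lie in $[b/N,2b]$. So $W(u)=\sum_vW_v(u_v)$ is $4b\kappa$-strongly convex.

(a) Let $u$ have density proportional to $e^{-U(u)}$, where $U(u)=W_v(u)+b(x-u)^2$. Then
$$V_v'(x)=2b(x-\mathbb Eu),\qquad V_v''(x)=2b-4b^2\,\mathrm{Var}\,u\le2b,$$
and $V_v$ is convex by Prékopa's theorem. The minimizer of $U$ is $u^*=x-\tilde d_v(x)/2$. Integration by parts gives
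$$1=\mathbb E[(u-u^*)U'(u)]\ge2b\,\mathbb E(u-u^*)^2 .$$
Thus $|\mathbb Eu-u^*|\le(2b)^{-1/2}$, which proves (a).

(b) By (a), $\log p+b\|z\|^2$ is a log-sum-exp of convex functions. This proves the lower bound.

For the upper bound, write
$$p(z)=\int p_0(z-u)e^{-W(u)}du,\qquad p_0(t)=\sum_{\mathbf w}\nu(\mathbf w)e^{-b\|y+t\|^2}.$$
Let $S=\sqrt{2b}\,y$. Theorem 1, with $2b$ in place of $b$, gives
$$\nabla^2\log p_0=2b(\mathrm{Cov}(S)-I)\preceq2b\kappa I .$$
It follows that $\log p_0(z-u)-W(u)-2b\kappa\|z\|^2$ is jointly concave in $(z,u)$. Prékopa's theorem yields $\nabla^2\log p\preceq4b\kappa I\preceq2bI$.

(c) Give $(\mathbf w,u)$ the joint density proportional to $\nu(\mathbf w)e^{-b\|y+z-u\|^2-W(u)}$. Its $\mathbf w$-marginal is the law in question. Put
$$g=\sum_jg_j,\qquad k_u=\mathrm{Cov}(S,g\mid u),\qquad H_u=(1+2\kappa)I-\mathrm{Cov}(S\mid u)\succeq\kappa I .$$
The negative log-density of $u$ has Hessian at least $2bH_u$, and $\nabla_u\mathbb E[g\mid u]=\sqrt{2b}\,k_u$. The law of total variance and the Brascamp–Lieb inequality give
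$$\mathrm{Var}\,g\le\mathbb E\big[\mathrm{Var}(g\mid u)+k_u^{\mathsf T}H_u^{-1}k_u\big].$$
The bracket equals
$$\max_m\big\{\mathrm{Var}(g+m\cdot S\mid u)-(1+2\kappa)\|m\|^2\big\}.$$
By Theorem 1, this is at most $2(1+\kappa)\sum_j\mathrm{Var}(g_j\mid u)$. Averaging over $u$ proves (c). ∎

### D. Proof of Theorem 3

**Privacy.** Fix $i$. Let $p$ be the function of Lemma 1 for the other users, with weights $e^{-b\lambda_jl_j}$. Put $x_s=\lambda_i\mathbf 1_s$ and $\nu_i(s)=e^{-b\lambda_il_i(s)}$, and let $\phi$ be the density of $z$.

The other users face the total background $\bar z=z+x_{\mathbf w_i}$. Given $\bar z$, the law of $\mathbf w_{-i}$ does not depend on the type of $i$. It therefore suffices to show that $\bar z$ is $\varepsilon$-private.

The normalizer of $\mu_z$ is $\sum_{s'}\nu_i(s')p(z+x_{s'})$. Hence $\bar z$ has density
$$\bar\phi(\bar z)=\sum_s\phi(\bar z-x_s)\,\frac{\nu_i(s)\,p(\bar z)}{\sum_{s'}\nu_i(s')\,p(\bar z-x_s+x_{s'})}. \tag{8}$$
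Since $\|x_s\|_1\le F$, the factor $\phi(\bar z-x_s)$ is within $e^{\pm\varepsilon/4}$ of $\phi(\bar z)$.

Let $n=\nabla\log p(\bar z)$. Lemma 1(b) and $\|x_{s'}-x_s\|^2\le2F$ give
$$\Big|\log\frac{p(\bar z-x_s+x_{s'})}{p(\bar z)}-n\cdot(x_{s'}-x_s)\Big|\le2bF\le\frac\varepsilon4 .$$
So the fraction in (8) is within $e^{\pm\varepsilon/4}$ of
$$\frac{\nu_i(s)e^{n\cdot x_s}}{\sum_{s'}\nu_i(s')e^{n\cdot x_{s'}}}.$$
These numbers sum to one over $s$. Consequently $e^{-\varepsilon/2}\le\bar\phi/\phi\le e^{\varepsilon/2}$ for every type of $i$, which proves $\varepsilon$-JDP.

**Accuracy.** Let $y^{-i}$ be the load of the other users. Given $z$ and $\mathbf w_{-i}$, user $i$ picks $s$ with probability proportional to $e^{-b\lambda_i\hat c_i(s)}$, where
$$\hat c_i(s)=l_i(s)+\sum_{v\in s}\frac1{b\lambda_i}\int_0^{\lambda_i}V_v'(y_v^{-i}+z_v+\tau)\,d\tau .$$
By Lemma 1(a) and the properties of $\tilde d_v$,
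$$|\hat c_i(s)-c_i(s,\mathbf w_{-i})|\le\sum_{v\in s}|z_v|+F\big(2+\sqrt{2/b}\big)\le\sum_{v\in s}|z_v|+F/b .$$

Set $L=\log(2NK/\zeta)$. We have $\mathbb Ee^{\varepsilon|z_v|/(8F)}=2$ and $b\le\varepsilon/(8F)$. By Markov's inequality and a union bound, with probability at least $1-\zeta/2$, all strategies of all users satisfy $\sum_{v\in s}|z_v|\le(F+L)/b$.

As in Theorem 2(iii), with probability at least $1-\zeta/2$, every user has weighted regret at most $L/b$ with respect to $\hat c_i$. Since $\lambda_i\le1$, the true weighted regret is at most
$$L/b+2(2F+L)/b=(4F+3L)/b.\qquad∎$$

### E. Proof of Theorem 4

We use the local-to-global argument of spectral independence [20]. Fixing some users only shifts $z$, so Lemma 1(c) applies to the remaining $k$ users. For a centered function $f$ of these users, put $g_j=\mathbb E[f\mid\mathbf w_j]$. Then
$$\sum_j\mathrm{Var}\,g_j=\mathbb E\Big[f\sum_jg_j\Big]\le\Big(3\,\mathrm{Var}f\sum_j\mathrm{Var}\,g_j\Big)^{1/2}.$$
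Thus $\sum_j\mathrm{Var}\,g_j\le3\,\mathrm{Var}f$. Fixing one more uniformly random user therefore retains at least a fraction $1-3/k$ of the expected conditional variance. Iterating down to three users gives
$$\mathrm{Var}f\le\binom N3\,\mathbb E_B\,\mathbb E\,\mathrm{Var}(f\mid\mathbf w_{-B}),$$
where $B$ is a uniformly random triple.

For three free users, linearize each $V_v$ at the fixed load. By Lemma 1(a), the remainder lies in $[0,9bF]\subset[0,1]$. Comparison with the resulting product measure [21] gives
$$\mathbb E\,\mathrm{Var}(f\mid\mathbf w_{-B})\le e\sum_{j\in B}\mathbb E\,\mathrm{Var}(f\mid\mathbf w_{-j}).$$
The spectral gap is therefore at least $1/\big(3e\binom N3\big)\ge1/(2N^3)$. The chain is an average of projections, so its eigenvalues are nonnegative. Its distance from $\mu_z$ after $T$ steps from $\mathbf w^0$ is at most $\mu_z(\mathbf w^0)^{-1/2}e^{-T/(2N^3)}$.

On $[z_v,z_v+N]$, Lemma 1(a) gives
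$$|V_v'-b\,d_v(0)|\le B_0:=b(N+\|z\|_\infty)+\sqrt{2b}.$$
Up to a constant, $-\log\mu_z$ is thus within $NFB_0$ of $b\sum_i\lambda_i[l_i(\mathbf w_i)+\sum_{v\in\mathbf w_i}d_v(0)]$. The initial state minimizes this sum. Hence
$$\log\frac1{\mu_z(\mathbf w^0)}\le N\log K+2NFB_0\le N(N+F+\log K+\|z\|_\infty).$$
This proves the bound on $T$ for every $z$ and every type profile. The other claims follow from Theorem 3 and the definition of total variation. ∎

### F. Proof of Theorem 5

Assume $\eta\le F(F+\log N)/\varepsilon$, since otherwise we are done. Put
$$J=\lfloor F/2\rfloor,\qquad G=\lceil\sqrt N\rceil,\qquad k=\lfloor(J/8+\log G-1)/\varepsilon\rfloor .$$
For large $C$, we have $k\ge8$ and $(2G+1)k\le N$.

**Network.** There are $G$ blocks of $J$ VNF types, called *stages*. Each stage has one instance on each of the servers $+1$ and $-1$.

Each stage instance has its own *guide*, which is a VNF type with a single instance. The latency between a guide and the other instance of its stage is $2NF+F(F+\log N)/\varepsilon$. All other latencies are zero.

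**Users.** Each block has $2k$ *flexible* users, who request its $J$ stages.

There are also $k$ *steered* users, whose common type is indexed by a block $a$ and a vector $s\in\{\pm1\}^J$. They request the stages of block $a$, with stage $j$ preceded by the guide of its instance on server $s_j$. In any $\eta$-pure equilibrium they use exactly those instances, because congestion costs at most $NF$.

All remaining users request one spare VNF type.

**Decoding.** For block $a'$, let $Y_{a'}\in\mathbb Z^J$ list the load differences between the two servers that are due to flexible users. The total differences are
$$I_{a'}=Y_{a'}+k\,s\,\mathbb I_{a'=a}.$$
At each stage, at least a quarter of the block's flexible users are on an instance of maximal load. Each of them can gain $|I_{a',j}|-1$ by switching at that stage, and gains from different stages add. Averaging over these users shows that every $\eta$-pure equilibrium satisfies
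$$\|Y_{a'}+k\,s\,\mathbb I_{a'=a}\|_1\le4\eta+J\quad\text{for all }a'. \tag{9}$$
Let $E_{a,s}$ be the event (9). It depends only on the chains of the flexible users.

By Hoeffding's inequality and greedy selection, there is a code in $\{\pm1\}^J$ with at least $e^{J/8}$ words and Hamming distances at least $J/4$. Restrict $s$ to this code. For two different pairs $(a,s)$, the shifts in (9) differ by at least $kJ/2$ in $\ell_1$-norm on some block. If $4\eta+J<kJ/4$, the events $E_{a,s}$ are therefore disjoint.

Any two inputs differ only in the types of the $k$ steered users. Changing these types one at a time and applying $\varepsilon$-JDP shows that, under one fixed input, every $E_{a,s}$ has probability at least $e^{-k\varepsilon}/2$. If the events were disjoint, we would get
$$1\ge\tfrac12\,G\,e^{J/8}e^{-k\varepsilon}\ge e/2,$$
which is false. Hence $\eta\ge J(k-4)/16\ge cF(F+\log N)/\varepsilon$. ∎
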